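# Sharp Limits for Residual-Based Change-Point Monitoring in Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential tests for regression models see new data only through the residuals of a training-sample fit. We determine how well any such test can detect a small change orthogonal to the mean regressor. The bounds assume i.i.d. normal errors, regressors with geometrically decaying dependence, and delays at most of the order of the training length $m$. If the regressors have more than four moments, the detection boundary for changes at times $O(m)$ is $m^{-1/4}$, so Fremdt's Page CUSUM of squared residuals is rate optimal. If the test must also ignore a break in the error variance, the boundary becomes $m^{-1/(2r)}$, given more than $2r$ moments. Here $r$ is the lowest degree at which the moments of the regressors, in the direction of the change, differ from those of Gaussian white noise. In both cases we find the exact asymptotic power envelope. For a GARCH(1,1) regressor with normal innovations and tail index $\kappa>2$, the two exponents are $1/\min(\kappa,4)$ and $1/\min(\kappa,8)$. For non-normal i.i.d. errors with finite variance and bounded density, a variance-robust Page procedure keeps the rate $m^{-1/4}$.

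## 1. Introduction

A regression model in routine use is most easily checked through its prediction errors. One fits the model on a stable period and raises an alarm when later residuals stop resembling the earlier ones. Sequential tests of this kind were developed by Chu, Stinchcombe and White (1996), Horváth et al. (2004) and Aue et al. (2006). Fremdt (2015) used Page's construction to make them less dependent on the time of change.

Sums of residuals acquire no drift from a change orthogonal to the mean regressor. Fremdt therefore also applies Page's construction to squared residuals. He points out a drawback: this detector reacts to a break in the error variance as well. In his asset pricing example one portfolio triggers only the squared-residual detectors, and the regression has to be refitted to find the cause. This raises two questions. Could another use of the residuals be faster? And what would it cost to remove the drawback?

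We answer both for i.i.d. normal errors, geometrically weakly dependent regressors and delays $n=O(m)$, under the moment conditions stated in the abstract. For a change of standardized size $\delta\to0$, the information in $n$ post-change residuals is of order $n\delta^4$. For procedures that must ignore variance breaks it is asymptotically $n\delta^{2r}I_r$, with an explicit constant $I_r$. A Page CUSUM of blockwise standardized residuals attains the resulting detection boundary and uses Fremdt's critical values. For the regressors of his simulation study, removing the drawback worsens the best possible rate from $m^{-1/4}$ to $m^{-1/8}$.

The earlier negative results that we know concern particular statistics. Ploberger and Krämer (1990) showed that the CUSUM of squares has trivial power against coefficient changes at the square-root rate, and Deng and Perron (2008) studied its non-local power. Our bounds apply to every function of the residuals. They include the weighted detectors of Ghezzi, Rossi and Trapani (2024), and the multiscale and distributional detectors of Bastian and Kutta (2025) when applied to these residuals. They do not apply to procedures that also use the new regressors, such as those of Hušková and Koubková (2005), Gösmann, Kley and Dette (2021) or Otto and Breitung (2021).

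The closest lower bound comes from signal detection. Jin et al. (2005) consider a weak i.i.d. symmetric signal in Gaussian noise. They find that kurtosis is optimal given eight moments and that extremes are optimal otherwise. Our exponent $1/\min(\kappa,8)$ is the time series counterpart of this result. The principle that the first unmatched moment determines the rate is also known for independent samples; see Bandeira, Niles-Weed and Rigollet (2020) and Balanov, Bendory and Edidin (2026). The new step here is an exact likelihood expansion for a serially dependent signal with finitely many moments, at any order $r$. Dependence matters for the answer: in our GARCH example, kurtosis accounts for only 6% of the information.

Section 2 sets up the model, and Section 3 states the procedures and the bounds. Section 4 contains examples. The proofs are collected in Section 5.

## 2. The model and its assumptions

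Let
$$y_i=x_i^T\beta_i+\sigma_ie_i,\qquad i\ge1,$$
with $\beta_i=\beta_0$ and $\sigma_i=\sigma$ for $i\le m$. We assume throughout:

**(B.1)** $x_i=(1,x_{2i},\dots,x_{pi})^T=f(\xi_i,\xi_{i-1},\dots)$ with i.i.d. $\xi_i$, and $Ex_0x_0^T$ is positive definite.

**(B.2)** For some $\nu>2$ we have $E|x_0|^\nu<\infty$, and $\|x_0-E(x_0\mid\xi_0,\dots,\xi_{-q})\|_\nu$ decays geometrically in $q$.

**(B.3)** The $e_i$ are i.i.d. and independent of $\{\xi_i\}$, with mean 0, variance 1 and a bounded density.

Where stated, we also assume:

**(B.4)** The $e_i$ are standard normal.

Let $\hat\beta_m$ be the least squares estimator from the training sample and $\hat\varepsilon_i=y_i-x_i^T\hat\beta_m$. A *residual procedure* is a sequence of possibly randomized stopping times $\tau=\tau(m)$ for which $\{\tau\le k\}$ depends only on $(x_i,y_i)_{i\le m}$ and $\hat\varepsilon_{m+1},\dots,\hat\varepsilon_{m+k}$. Recursive residuals are not included.

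With $d=Ex_0$, the hypotheses are:

- $H_0$: both $\beta_i$ and $\sigma_i$ are constant.
- $H_0^\sigma$: $\beta_i$ is constant, and $\sigma_i$ switches from $\sigma$ to $\sigma'$ at some time after $m$. The case $\sigma'=\sigma$ is allowed.
- $H_A$: $\sigma_i=\sigma$ is fixed, and $\beta_i$ switches from $\beta_0$ to $\beta_0+\sigma\delta a$ at time $m+k^*$. Here $0<\delta=\delta(m)\to0$, $k^*=k^*(m)\ge1$, $d^Ta=0$ and $E(a^Tx_0)^2=1$.

Under the null hypotheses the switching time may depend on $m$ arbitrarily, and $\sigma,\sigma'$ may vary with $m$ in any compact subset of $(0,\infty)$. A procedure has *level* $\alpha\in(0,1)$ if $\limsup_m P(\tau<\infty)\le\alpha$ under $H_0$. It has *robust level* $\alpha$ if the same holds under $H_0^\sigma$.

Let $n=n(m)\to\infty$ with $n=O(m)$. We measure speed by
$$\pi_m(\tau)=P_{H_A}(\tau<k^*+n),$$
the probability of having stopped within $n$ post-change observations. The number of pre-change observations is $N=m+k^*-1$.

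The change adds $\sigma\delta u_i$ to the residuals, where $u_i=a^Tx_i$ has mean 0 and variance 1. Put $\rho_h=Eu_0u_h$. Let $H_j$ be the Hermite polynomials, given by $\sum_jH_j(x)t^j/j!=\exp(tx-t^2/2)$. For a finitely supported multi-index $J=(J_i)_{i\in\mathbb Z}$, write
$$|J|=\sum_iJ_i,\qquad J!=\prod_iJ_i!,\qquad H_J(u)=\prod_iH_{J_i}(u_i),\qquad \mu_J=EH_J(u).$$
The last two conditions involve an integer $r\ge2$.

**(B.5)** $r\le\nu$, and $\mu_J=0$ for $0<|J|<r$.

**(B.6)** $\sqrt n\,\delta^r\to\lambda\in[0,\infty)$, and $\delta=O(n^{-1/\nu-\zeta})$ for some $\zeta>0$.

Condition (B.5) says that the joint moments of $\{u_i\}$ of degree below $r$ are those of Gaussian white noise. It always holds for $r=2$. The second part of (B.6) follows from the first if $\nu>2r$. Under (B.5) we define
$$I_r=\sum_{|J|=r,\ \min\operatorname{supp}J=0}\frac{\mu_J^2}{J!}.$$
This sum is finite (Section 5.2), and $I_2=\sum_{h\ge1}\rho_h^2$.

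## 3. Monitoring procedures and asymptotic bounds

Fix a block length $\ell$ and put $m'=\lfloor m/\ell\rfloor$. For $j>-m'$, block $j$ consists of the times $m+(j-1)\ell+1,\dots,m+j\ell$. Given a score $\hat\psi_j$ for each block, let
$$\hat R(k)=\sum_{j=1}^k\hat\psi_j-\frac k{m'}\sum_{j\le0}\hat\psi_j,\qquad g(m,k)=\sqrt m\Big(1+\frac km\Big)\Big(\frac k{k+m}\Big)^\gamma,$$
with $0\le\gamma<1/2$. The Page rule stops at
$$\ell\cdot\inf\Big\{k\ge1:\max_{0\le i\le k}|\hat R(k)-\hat R(i)|>c_\alpha\,\hat v\,g(m',k)\Big\}.\tag{1}$$
Here $\hat v^2$ is the sample variance of the training scores. The constant $c_\alpha$, tabulated by Fremdt (2015), is the $(1-\alpha)$-quantile of
$$\sup_{0<t<1}\ \sup_{0\le s\le t}\ t^{-\gamma}\Big|B(t)-\frac{1-t}{1-s}B(s)\Big|,\tag{2}$$
where $B$ is a Wiener process.

We use three procedures.

1. Fremdt's rule $\tau_S$ is (1) with $\ell=1$ and $\hat\psi_j=\hat\varepsilon_{m+j}^2$.

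2. For $\ell\ge6$ and a smooth $W:\mathbb R^\ell\to\mathbb R$, put
$$\psi(y)=W\Big(\frac{y-\bar y\mathbf 1}{s(y)}\Big),\qquad s(y)^2=\frac1\ell\sum_{i=1}^\ell(y_i-\bar y)^2,$$
with $\psi=0$ where $s=0$. We require $v_\psi^2=\operatorname{Var}\psi(e_1,\dots,e_\ell)>0$. The rule $\tau_W$ is (1) with $\hat\psi_j$ equal to $\psi$ of the residuals in block $j$.

3. With $\hat\sigma_m^2$ the sample variance of the training residuals, the Shewhart-type rule is
$$\tau_{\max}=\inf\{k\ge1:|\hat\varepsilon_{m+k}|>\hat\sigma_m(1+k/m)\log m\}.$$

**Theorem 1.** *Under $H_0^\sigma$ we have $P(\tau_W<\infty)\to\alpha$. If (B.4) holds, then also $P(\tau_{\max}<\infty)\to0$ under $H_0^\sigma$, and $P(\tau_S<\infty)\to\alpha$ under $H_0$.*

The statement about $\tau_S$ is Fremdt's, restated under our assumptions. The next theorem describes what the procedures detect.

**Theorem 2.** *Assume $H_A$ with $k^*=O(m)$.*

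*a) Assume (B.4). If $n\delta^2/\sqrt m\to\infty$, then $\pi_m(\tau_S)\to1$. If $\sqrt m\,\delta^2\to0$, then $P(\tau_S<\infty)\to\alpha$.*

*b) Assume (B.4), (B.5) and $I_r>0$. There are $\ell$ and $W$ such that $\pi_m(\tau_W)\to1$ whenever $n\delta^r/\sqrt m\to\infty$.*

*c) Assume that $e_1$ is not normal. There are $\ell$ and $W$ such that $\pi_m(\tau_W)\to1$ whenever $n\delta^2/\sqrt m\to\infty$.*

*d) Assume (B.4) and $\liminf_{t\to\infty}t^\kappa P(|u_0|>t)>0$. If $n=m$ and $\delta\ge m^{-s}$ with $s<1/\kappa$, then $\pi_m(\tau_{\max})\to1$.*

In b) and c), the choice of $\ell$ and $W$ depends only on the laws of $\{u_i\}$ and $e_1$.

The main results bound the power of all residual procedures. The time of change is now arbitrary, and the procedures may know $k^*$, $n$, $\delta$, $a$ and the law of the regressors. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume (B.4), (B.6) with $r=2$, and $N/(N+n)\to w$. Then*
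$$\sup_\tau\ \limsup_{m\to\infty}\pi_m(\tau)=\Phi\bigg(\lambda\Big(\frac w2+\sum_{h\ge1}\rho_h^2\Big)^{1/2}-z_\alpha\bigg),$$
*where the supremum is over all residual procedures of level $\alpha$.*

**Theorem 4.** *Assume (B.4)–(B.6). Then*
$$\sup_\tau\ \limsup_{m\to\infty}\pi_m(\tau)=\Phi\big(\lambda\sqrt{I_r}-z_\alpha\big),$$
*where the supremum is over all residual procedures of robust level $\alpha$.*

For $\lambda=0$ both bounds equal $\alpha$. Take $k^*=O(m)$ and $n=m$. If $\nu>4$, Theorems 2a) and 3 show that $\tau_S$ attains the detection boundary $m^{-1/4}$. If $\nu>2r$ and $I_r>0$, Theorems 2b) and 4 show that $\tau_W$ attains the robust boundary $m^{-1/(2r)}$. By Theorem 2c), the normal law is the only error law in (B.3) for which robustness can force a rate worse than $m^{-1/4}$.

The envelopes themselves are approached by tests that know $k^*$ and $n$. For the Page rules we claim only the optimal detection boundary. Theorems 3 and 4 say nothing about delays of larger order than $m$.

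## 4. Examples and an application to GARCH regressors

The errors are normal in this section.

### 4.1. The possible orders

If $\{u_i\}$ is serially correlated, then $I_2>0$, and for $\nu>4$ robustness costs only a constant.

Every $r\ge3$ also occurs. Take i.i.d. $u_i$ with density $\Phi'+0.2\,p_r\mathbf 1_{[-1,1]}$, where $p_r$ is the Legendre polynomial of degree $r$. Then (B.5) holds and $I_r>0$. For i.i.d. normal $u_i$, (B.5) holds for every $r$, so no robust procedure attains any polynomial rate.

Some restriction such as (B.1)–(B.2) is needed. The seasonal regressor $u_i=\pm(-1)^i$, with a fair random sign, is stationary and has bounded partial sums. Yet $n^{-1/2}\sum_{i\le n}(-1)^i\hat\varepsilon_{N+i}$ detects the change as soon as $\sqrt n\,\delta\to\infty$.

### 4.2. GARCH(1,1) regressors

Let $x_i=(1,d_2+u_i)^T$ and $a=(-d_2,1)^T$, where
$$u_i=\varsigma_i\xi_i,\qquad \varsigma_i^2=1-\bar\alpha-\bar\beta+\bar\alpha u_{i-1}^2+\bar\beta\varsigma_{i-1}^2.$$
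The $\xi_i$ are standard normal, $\bar\alpha,\bar\beta>0$ and $\bar\alpha+\bar\beta<1$. Let $\kappa>2$ solve $E(\bar\alpha\xi_0^2+\bar\beta)^{\kappa/2}=1$. Then $t^\kappa P(|u_0|>t)$ has a positive finite limit (Mikosch and Stărică, 2000).

**Corollary.** *Let $k^*=O(m)$, $n=m$ and $\delta=m^{-s}$ with $s>0$. Put $s^*=1/\min(\kappa,4)$ for residual procedures of level $\alpha$, and $s^*=1/\min(\kappa,8)$ for those of robust level $\alpha$. If $s<s^*$, some procedure in the class has $\pi_m\to1$. If $s>s^*$, every procedure in the class has $\limsup\pi_m\le\alpha$.*

*Proof.* We have
$$\varsigma_0^2=(1-\bar\alpha-\bar\beta)\sum_{j\ge0}\prod_{l=1}^j(\bar\alpha\xi_{-l}^2+\bar\beta).$$
For $2<\nu<\kappa$ the terms decay geometrically in $L^{\nu/2}$. Since $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$, (B.2) holds for these $\nu$.

The signs of the $u_i$ are i.i.d. and independent of the moduli. Hence for $\kappa>4$, (B.5) holds with $r=4$, and
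$$I_4=\frac{(Eu_0^4-3)^2}{24}+\frac14\sum_{h\ge1}\operatorname{Cov}(u_0^2,u_h^2)^2>0.\tag{3}$$

For $s<s^*$ apply Theorems 1 and 2a), b), d). For $s>s^*$ choose $\nu<\kappa$ close to $\kappa$ and apply Theorems 3 and 4 with $\lambda=0$, along subsequences on which $N/(N+n)$ converges. In Theorem 4 take $r=4$ if $\kappa>4$, and $r=2$ otherwise. ∎

By Theorem 2a), Fremdt's rule therefore has the optimal exponent exactly when $\kappa\ge4$.

His simulations use $(\bar\alpha,\bar\beta)=(0.2,0.3)$. Here $E(0.2\xi_0^2+0.3)^4=0.4065<1$, so $\kappa>8$ and the two boundaries are $m^{-1/4}$ and $m^{-1/8}$. The recursion printed in his paper has $\xi_{i-1}^2$ in place of $u_{i-1}^2$. That process has all moments and gives the same boundaries.

For the recursion above, $Eu_0^4\approx3.358$ and $\operatorname{Cov}(u_0^2,u_h^2)\approx0.507\cdot2^{1-h}$. Thus $I_4\approx0.091$, and the kurtosis term in (3) contributes about 6%.

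To indicate the scale, read the limits as approximations with $\alpha=0.05$, $w=1$ and $\delta=0.2$. Power one half then requires about 3,400 residuals, and about $1.2\cdot10^7$ with robustness. The test based on $\sum u_i\hat\varepsilon_i$, which sees the regressor, requires about 68 observations.

## 5. Proofs

Write $z_i=x_i-d$ and $b=\hat\beta_m-\beta_0=O_P(m^{-1/2})$. Constants $C$ do not depend on $m$. For block $j$, let $\mathbf e_j$ and $\mathbf u_j$ be the vectors of the $e_i$ and $u_i$, and let $\mathbf Z_j$ be the matrix with rows $z_i^T$. Put $\psi_j=\psi(\mathbf e_j)$.

### 5.1. Proof of Theorem 1

**Lemma 1.** *We have $\sup_hE\,s(\mathbf e_1+h)^{-4}<\infty$ and $|\nabla^k\psi(y)|\le Cs(y)^{-k}$ for $k\le3$. With $t=|h|/s(y)$,*
$$\big|\psi(y+h)-\psi(y)-\nabla\psi(y)^Th-\tfrac12h^T\nabla^2\psi(y)h\big|\le Ct^2\min(1,t).$$

*Proof.* If $s(y)\le t$, then $|y_i-y_1|\le2\sqrt\ell\,t$ for all $i$. The bounded density therefore gives $P(s(\mathbf e_1+h)\le t)\le Ct^{\ell-1}$, and $\ell-1\ge5$.

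The derivative bounds follow from the location and scale invariance of $\psi$. The last bound is Taylor's formula if $t\le1/2$. If $t>1/2$, its left side is at most $C(1+t+t^2)$. ∎

On a block with constant parameters $\beta_i,\sigma_i$ we have $\hat\psi_j=\psi(\mathbf e_j+\mathbf Z_jc)$, where $c=(\beta_i-\hat\beta_m)/\sigma_i$. Hence
$$\hat\psi_j-\psi_j=U_j^Tc+\tfrac12c^TG_jc+O\big(|c|^2V_j\min(1,|c|V_j^{1/2})\big),\tag{4}$$
with
$$U_j=\mathbf Z_j^T\nabla\psi(\mathbf e_j),\qquad G_j=\mathbf Z_j^T\nabla^2\psi(\mathbf e_j)\mathbf Z_j,\qquad V_j=|\mathbf Z_j|^2/s(\mathbf e_j)^2.$$
These sequences are stationary and ergodic, and their law does not depend on $m$. Moreover $|U_j|^2+|G_j|\le CV_j$ and $EV_j<\infty$. The $U_j$ are centered, and their covariances are summable by (B.2).

Under $H_0^\sigma$, $c$ equals $-b/\sigma$ before the switch and $-b/\sigma'$ after it. At most one block straddles the switch, and $\psi$ is bounded. Over any deterministic range of $O(m)$ consecutive blocks we thus have
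$$\sum(\hat\psi_j-\psi_j)=O_P(1),\qquad\sum|\hat\psi_j-\psi_j|=O_P(\sqrt m).\tag{5}$$
In particular $\hat v\to v_\psi$ in probability.

For all $k\ge1$, (4) also gives
$$\Big|\sum_{j=1}^k(\hat\psi_j-\psi_j)\Big|\le C\Big(1+|b|\max_{i\le k}\Big|\sum_{j=1}^iU_j\Big|+|b|^2\sum_{j=1}^kV_j\Big).$$
Fix $\epsilon>0$. By the ergodic theorem, uniformly in $k$, the maximum is at most $\epsilon k+O_P(1)$ and the last sum is $kO_P(1)$. Also
$$g(m',k)\ge\max\big(m'^{\,1/2-\gamma},\,k/\sqrt{m'}\big).$$
Together with (5) for the training blocks, this shows that replacing $\hat\psi_j$ by $\psi_j$ changes $\hat R(k)/g(m',k)$ by $o_P(1)$, uniformly in $k$. Since $g$ increases in $k$, the same holds for the Page detector.

We now apply Theorem 1 of Fremdt (2015) with only an intercept. For non-degenerate i.i.d. scores with all moments finite, it states that the supremum of the Page detector divided by $\hat v\,g$ converges in law to (2). This limit has a continuous distribution, which proves the claim for $\tau_W$.

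For $\tau_S$, repeat the argument with (4) replaced by
$$\hat\varepsilon_i^2/\sigma^2-e_i^2=2e_ix_i^Tc+(x_i^Tc)^2,\qquad c=-b/\sigma.$$
Here $\hat v$ is consistent because $\max_{i\le m}|x_i^Tb|=o_P(1)$.

For $\tau_{\max}$, union bounds give
$$\sup_{k\ge1}\frac{|e_{m+k}|}{1+k/m}=O_P(\sqrt{\log m}),\qquad\sup_{k\ge1}\frac{|x_{m+k}|}{1+k/m}=O_P(m^{1/\nu}).\tag{6}$$
Hence $\sup_k|\hat\varepsilon_{m+k}|/(1+k/m)=o_P(\log m)$ under $H_0^\sigma$. ∎

### 5.2. Proof of Theorem 2

We first check that $I_r<\infty$. Let $|J|=r$, and let the support of $J$ have diameter $D\ge1$. Split $J=J'+J''$ at a gap of length $q+1\ge D/r$, with $J'$ to the left. In $H_{J''}(u)$ replace each $u_i$ by $E(u_i\mid\xi_i,\dots,\xi_{i-q})$. The result is independent of $H_{J'}(u)$, which is centered by (B.5). Hölder's inequality and (B.2) now give $|\mu_J|\le C\exp(-D/C)$.

Let $I_{r,D}$ be the part of $I_r$ with diameter at most $D$. Define
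$$W_{\ell,D}(y)=\sum\frac{\mu_J}{J!}H_J(y),$$
where the sum runs over $J$ with $|J|=r$, support in $\{1,\dots,\ell\}$ and diameter at most $D$. Let $\mathcal B$ be the set of blocks contained in $\{N+1,\dots,N+n\}$.

**Lemma 2.** *Assume (B.4), (B.5) and $H_A$, with arbitrary $k^*$. Then*
$$\sum_{j\in\mathcal B}(\hat\psi_j-\psi_j)=\frac n\ell\,\delta^r(A+o(1))+o_P(\sqrt n),\qquad A=E[\psi(\mathbf e_1)W_{\ell,\ell}(\mathbf e_1)].$$
*If $W=W_{\ell,D}$ with $D$ fixed, then $A/\ell\to I_{r,D}$ and $v_\psi^2/\ell\to I_{r,D}$ as $\ell\to\infty$.*

*Proof.* Put $\mathbf y_j=\mathbf e_j+\delta\mathbf u_j$. Lemma 1, applied at $\mathbf y_j$, gives
$$\sum_{\mathcal B}(\hat\psi_j-\psi(\mathbf y_j))=-\sigma^{-1}b^T\sum_{\mathcal B}\mathbf Z_j^T\nabla\psi(\mathbf y_j)+O_P(n|b|^2).$$
By continuity and boundedness in $L^2$, we have $E|\mathbf Z_j^T\nabla\psi(\mathbf y_j)-U_j|\to0$. The right side is therefore $o_P(n/\sqrt m)+O_P(1)=o_P(\sqrt n)$.

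Let $\Gamma(h)=E\psi(\mathbf e_1+h)$. Under (B.4) all its derivatives are bounded, and $\partial^J\Gamma(0)=E[\psi(\mathbf e_1)H_J(\mathbf e_1)]$. Given the regressors, the variables $\psi(\mathbf y_j)-\psi_j$ are independent with means $\Gamma(\delta\mathbf u_j)-\Gamma(0)$. They also tend to zero in $L^2$. By (B.2), $\sum_{\mathcal B}\Gamma(\delta\mathbf u_j)$ has variance $O(n\delta^2)$. Hence
$$\sum_{\mathcal B}(\psi(\mathbf y_j)-\psi_j)=|\mathcal B|\,\big(E\Gamma(\delta\mathbf u_1)-\Gamma(0)\big)+o_P(\sqrt n).$$

Scale invariance and normality give $\Gamma(0)=E\Gamma(\delta\mathbf e_1)$. Expand both expectations to order $r$, using the remainder bound $C|h|^r\min(1,|h|)$. By (B.5) the terms of lower order cancel, and the moments of degree $r$ differ by $\mu_J$. The difference is thus $\delta^r(A+o(1))$, which proves the first claim.

For the second claim, recall that the $H_J(\mathbf e_1)$ are orthogonal with squared norms $J!$. It therefore suffices to show
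$$\|\psi(\mathbf e_1)-W_{\ell,D}(\mathbf e_1)\|_2=O(1)\qquad(\ell\to\infty).$$
Write the standardized vector as $a_1\mathbf e_1+a_0\mathbf 1$. Under (B.4), every fixed moment norm of $a_1-1$ and $a_0$ is $O(\ell^{-1/2})$. The identity
$$\sum_kH_k(a_1x+a_0)\frac{t^k}{k!}=\exp\Big(a_1xt-\frac{a_1^2t^2}2\Big)\exp\Big(a_0t+\frac{(a_1^2-1)t^2}2\Big)$$
expresses $H_J(a_1\mathbf e_1+a_0\mathbf 1)-H_J(\mathbf e_1)$ as a combination of the $H_{J'}(\mathbf e_1)$ with $J'\le J$. The coefficients are shift invariant polynomials in $(a_1-1,a_0)$ without constant term.

If $J'\ne0$, the sum of $H_{J'}(\mathbf e_1)$ over the shifts has $L^4$-norm $O(\sqrt\ell)$, so these terms contribute $O(1)$. If $J'=0$, the coefficient has no linear term either, unless $J$ is supported at one index and $|J|\le2$. In that case $\mu_J=0$. So these terms also contribute $\ell\cdot O(1/\ell)=O(1)$. ∎

We turn to the theorem. Up to monitoring time $k^*+n=O(m)$, the threshold in (1) is $O_P(\sqrt m)$. The mean of the training scores is within $O_P(m^{-1/2})$ of the expected score of the true errors. To prove detection by a Page rule, it thus suffices to find a drift of larger order than $\sqrt m$ over $\mathcal B$.

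*Part a).* Put $\hat c_h=n^{-1}\sum_{i=1}^{n-h}\hat\varepsilon_{N+i}\hat\varepsilon_{N+i+h}$ and insert $\hat\varepsilon_i=\sigma e_i+\sigma\delta u_i-x_i^Tb$. The cross terms and the term quadratic in $b$ are $O_P(\delta n^{-1/2}+n^{-1})$. For each fixed $h\ge0$, the ergodic theorem gives
$$\hat c_h/\sigma^2=\frac1n\sum_{i=1}^{n-h}e_{N+i}e_{N+i+h}+\delta^2(\rho_h+o_P(1))+o_P(n^{-1/2}).\tag{7}$$
With $h=0$ the drift is $\sigma^2n\delta^2(1+o_P(1))$, which proves the first claim.

For the second claim, the change adds
$$\sigma^2\delta^2u_i^2-2\sigma\delta u_ix_i^Tb+2\sigma^2\delta u_ie_i$$
to $\hat\varepsilon_i^2$. Sum this over $N<i\le N+k$ and divide by $g(m,k)\le g(m,k^*-1+k)$. Uniformly in $k$, the first two terms give $O_P(\sqrt m\,\delta^2+\delta)$ by the ergodic theorem. The third gives $O_P(\delta)$ by the Hájek–Rényi inequality for martingales, because $\sum_kg(m,k)^{-2}=O(1)$. The limit is therefore the same as under $H_0$.

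*Part b).* Choose $D$ with $I_{r,D}>0$. Then choose $\ell$ so large that $W=W_{\ell,D}$ has $A>0$ and $v_\psi>0$. Lemma 2 supplies the drift.

*Part c).* We use Stein's characterization of the normal law. Put $\Lambda=E[\varphi''(e_1)-e_1\varphi'(e_1)]$. If $\Lambda$ vanished for all $\varphi(x)=\cos tx$ and $\varphi(x)=\sin tx$, the characteristic function $\chi$ of $e_1$ would solve $\chi'(t)=-t\chi(t)$, and $e_1$ would be normal. So we can choose such a $\varphi$ with $\Lambda\ne0$. Put $W(y)=\ell^{-1}\sum_i\varphi(y_i)$.

Write $\langle y,y'\rangle=\ell^{-1}y^Ty'$. Let $\tilde e$ and $\tilde u$ be $\mathbf e_1$ and $\mathbf u_1$, centered at their averages and divided by $s(\mathbf e_1)$. Put $\omega=\langle\tilde e,\tilde u\rangle$. Differentiating $\psi(\mathbf e_1+t\mathbf u_1)$ twice at $t=0$ gives
$$a^TG_1a=\big\langle\varphi''(\tilde e),(\tilde u-\omega\tilde e)^2\big\rangle+\big\langle\varphi'(\tilde e),\,(3\omega^2-\langle\tilde u,\tilde u\rangle)\tilde e-2\omega\tilde u\big\rangle,$$
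with functions applied coordinatewise. As $\ell\to\infty$, this tends to $\Lambda$ almost surely by the ergodic theorem.

Its modulus is at most $C\langle\mathbf u_1,\mathbf u_1\rangle/s(\mathbf e_1)^2$, with $C$ independent of $\ell$. Now $s(\mathbf e_1)^2$ is at least half the average of $s^2$ over $\lfloor\ell/6\rfloor$ disjoint groups of six errors. By Jensen's inequality and Lemma 1, $E\,s(\mathbf e_1)^{-4}$ is bounded in $\ell$. By independence, $a^TG_1a$ is bounded in $L^{\min(2,\nu/2)}$. Hence $A'=E[a^TG_1a]\to\Lambda$.

Fix $\ell$ with $A'\ne0$. Then $v_\psi>0$, because the derivatives of $\psi$ vanish almost everywhere on any level set, and $\mathbf e_1$ has a density.

The hypothesis implies $\sqrt m\,\delta\to\infty$, so $c=\delta(a+o_P(1))$ in (4). By the ergodic theorem and dominated convergence, the drift over $\mathcal B$ is
$$\frac n{2\ell}\,\delta^2(A'+o_P(1))+O_P(\delta\sqrt n).$$

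*Part d).* Choose $s<s'<1/\kappa$ and $q=\lceil\log^2m\rceil$. Put $\bar u_i=E(u_i\mid\xi_i,\dots,\xi_{i-q})$. By (B.2), $P(|u_i-\bar u_i|>1)=O(m^{-2})$. Therefore $P(|\bar u_i|>2m^{s'})\ge m^{-\kappa s'}/C$.

Among $\bar u_{N+1},\dots,\bar u_{N+m}$ there are $\lfloor m/(q+1)\rfloor$ independent variables. So $\max_{i\le m}|u_{N+i}|\ge m^{s'}$ with probability tending to one. By (6), the corresponding residual has modulus at least $\sigma m^{s'-s}-O_P(\log m)$. The threshold is $O_P(\log m)$. ∎

### 5.3. Proofs of Theorems 3 and 4

We first expand the likelihood ratio of the post-change residuals, and then remove the estimation error. The following lemma is a version of the factorization method of Heinrich (1982).

**Lemma 3.** *Let $\Xi_1,\Xi_2,\dots$ be 1-dependent complex random variables with $|\Xi_j|\le1/6$. Put $E_k=E\prod_{j\le k}(1+\Xi_j)$ and $E_0=E_{-1}=1$. Then $E_k\ne0$ and $|E_k/E_{k-1}-1|\le1/2$ for all $k\ge1$.*

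*Proof.* Expand the product, and sort the terms by the length $l$ of the run of $\Xi$-factors that ends at $k$. By 1-dependence,
$$E_k=E_{k-1}+\sum_{l=1}^kE[\Xi_{k-l+1}\cdots\Xi_k]\,E_{k-l-1}.$$
Inductively $|E_{k-l-1}|\le2^l|E_{k-1}|$. Hence $|E_k/E_{k-1}-1|\le\sum_{l\ge1}3^{-l}=1/2$. ∎

Let $Q_n^c$ be the law of $(e_i+c^Tz_i)_{i\le n}$, and let $P_n=\mathcal N(0,(1+\delta^2)\mathrm{Id})$. For $y\in\mathbb R^n$ put
$$X=y/\sqrt{1+\delta^2},\qquad T_{n,D}=n^{-1/2}W_{n,D}(X),\qquad T_n=T_{n,n}.$$

**Lemma 4.** *Assume (B.4)–(B.6), where $\delta=0$ is allowed, and let $c_n=\delta a+O(n^{-1/2})$. Under $P_n$, $T_n$ converges in law to $\mathcal N(0,I_r)$, and*
$$\frac{dQ_n^{c_n}}{dP_n}=\exp\big(\lambda T_n-\tfrac12\lambda^2I_r\big)+o_P(1).$$

*Proof.* The central limit theorem for finitely dependent sequences gives $T_{n,D}\to\mathcal N(0,I_{r,D})$ under $P_n$. Also $E(T_n-T_{n,D})^2\le I_r-I_{r,D}$. This proves the first claim.

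Along a subsequence with $\delta<n^{-1/2}$ we have $\lambda=0$, and the second claim says that $\|Q_n^{c_n}-P_n\|_{TV}\to0$. Replacing $\delta$ by $n^{-1/2}$ changes $P_n$ by $o(1)$ in total variation and preserves the hypotheses, possibly with a smaller $\zeta$. So we may assume $\delta\ge n^{-1/2}$.

*Step 1: truncation.* Put
$$q=\lceil\log^2n\rceil,\qquad M=n^{1/\nu+\zeta/2},\qquad\theta=\frac{\delta^2}{1+\delta^2},$$
$$\bar u_i=E(c_n^Tz_i/\delta\mid\xi_i,\dots,\xi_{i-q}),\qquad v_i=\bar u_i\mathbf 1\{|\bar u_i|\le M\}.$$
The $v_i$ are $q$-dependent, and $\delta M=O(n^{-\zeta/2})$. Let $\tilde Q$ be the law of $(e_i+\delta v_i)_{i\le n}$. Two normal laws with identity covariance differ in total variation by at most the distance of their means. Hence
$$\|Q_n^{c_n}-\tilde Q\|_{TV}\le\sqrt n\,\|c_n^Tz_0-\delta\bar u_0\|_2+nP(|\bar u_0|>M)\to0.$$
It suffices to treat $L=d\tilde Q/dP_n$.

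Fix an integer $j_0\ge r$ with $j_0\zeta>1$, and put $\bar\mu_J=EH_J(v)$. Let $\mu_J^*=\mu_J$ if $|J|=r$, and $\mu_J^*=0$ otherwise. We claim that
$$\theta^{j/2}|\bar\mu_J-\mu_J^*|\le C\delta n^{-1/2},\qquad1\le j=|J|\le j_0.\tag{8}$$
Note first that $\delta^jM^{j-\nu}\le CM^{-\nu}\le C/n\le C\delta n^{-1/2}$.

- For $j\le r$, truncation changes $EH_J(\bar u)$ by at most $CM^{j-\nu}$. The difference $EH_J(\bar u)-\mu_J$ is zero if $j=1$. If $2\le j\le r$, Hölder's inequality bounds it by $C\|\bar u_0-u_0\|_\nu\le Cn^{-1/2}/\delta$.
- For $j>r$, we have $|\bar\mu_J|\le C(1+M^{j-\nu})$ and $\delta^j\le C\delta^{r+1}\le C\delta n^{-1/2}$.

This proves (8). Since $\theta^{r/2}=O(n^{-1/2})$, it follows that
$$w_J:=\frac{\theta^{|J|}\bar\mu_J^2}{J!}=\frac{\theta^r(\mu_J^*)^2}{J!}+O(\delta/n)=O(1/n),\tag{9}$$
uniformly over $1\le|J|\le j_0$.

*Step 2: the second moment.* For complex $|t|<1$, Mehler's formula states that
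$$K_t(x,y):=\sum_{j\ge0}\frac{t^j}{j!}H_j(x)H_j(y)=\frac1{\sqrt{1-t^2}}\exp\frac{2txy-t^2x^2-t^2y^2}{2(1-t^2)}.$$
For real $t$, $K_t(\cdot,y)$ is the density of $\mathcal N(ty,1-t^2)$ with respect to $\mathcal N(0,1)$. Under $\tilde Q$ we have $X_i=\sqrt{1-\theta}\,e_i+\sqrt\theta\,v_i$. So $L$ is the expectation of $\prod_iK_{\sqrt\theta}(X_i,v_i)$ over $v$, with $X$ held fixed. With an independent copy $v'$ of $v$, orthogonality gives
$$E_{P_n}L^2=\Psi(\theta),\qquad\Psi(t)=E\prod_{i=1}^nK_t(v_i,v_i').$$

Let $|t|\le R=c_0/(qM^2)$, where $c_0>0$ is a small constant. Then $|\log K_t(v_i,v_i')|\le C|t|M^2$. The products over consecutive groups of $q$ indices are therefore within $1/6$ of 1. They are also 1-dependent.

By Lemma 3, $F(t)=\sum_k\operatorname{Log}(E_k/E_{k-1})$ is an analytic logarithm of $\Psi$ on this disc, with $F(0)=0$ and $|F|\le n$. By Cauchy's estimate its Taylor coefficients satisfy $|F_j|\le nR^{-j}$. Since $\theta/R=O(qn^{-\zeta})$, we obtain
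$$\sum_{j>j_0}|F_j|\theta^j\to0.$$

For $j\le j_0$, give each index its own variable:
$$E\prod_iK_{t_i}(v_i,v_i')=\sum_J\frac{\bar\mu_J^2}{J!}\,t^J.$$
Let $f_J$ be the coefficient of $t^J$ in the logarithm of this series. Then $F_j=\sum_{|J|=j}f_J$.

Suppose that the support of $J$ has a gap longer than $q$. After the variables outside the support are set to zero, the series factorizes across the gap. Hence $f_J=0$.

Call the remaining $J$ connected. There are $O(nq^{j_0})$ of them with $|J|\le j_0$. For each, the logarithmic series and (9) give $f_J\theta^{|J|}=w_J+O(n^{-2})$. Consequently
$$F(\theta)=\theta^r\sum_{|J|=r,\ J\text{ connected}}\frac{\mu_J^2}{J!}+O(q^{j_0}\delta)+o(1)\longrightarrow\lambda^2I_r.$$
We have shown that $E_{P_n}L^2\to\exp(\lambda^2I_r)$.

*Step 3: identification of $L$.* We use the second-moment comparison of Janson (1995). Under $\tilde Q$ we have $EH_J(X)=\theta^{|J|/2}\bar\mu_J$. Thus $ET_{n,D}\to\lambda I_{r,D}$ by (8).

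Furthermore $|X_i-e_i|\le\theta|e_i|+\delta M$. So $W_{n,D}(X)-W_{n,D}(e)$ is a sum of $O(n)$ terms, which are $(q+D)$-dependent and have $L^2$-norm $O(n^{-\zeta/2})$. Its variance is $o(n)$. Hence $T_{n,D}\to\mathcal N(\lambda I_{r,D},I_{r,D})$ under $\tilde Q$.

Let $\phi_D(x)=\exp(\lambda x-\lambda^2I_{r,D}/2)$ and $Z\sim\mathcal N(0,I_{r,D})$. For each $h>0$, expanding the square gives
$$E_{P_n}\big(L-\min\{\phi_D(T_{n,D}),h\}\big)^2\longrightarrow\exp(\lambda^2I_r)-\exp(\lambda^2I_{r,D})+E(\phi_D(Z)-h)_+^2.$$
Letting $h\to\infty$ and then $D\to\infty$ proves the lemma. ∎

The densities in Lemma 4 have mean one and converge in law to a variable with mean one. They are therefore uniformly integrable. Since their expansion does not involve $c_n$, for every fixed $h$,
$$\sup_{|c-\delta a|\le h/\sqrt n}\|Q_n^c-Q_n^{\delta a}\|_{TV}\to0.\tag{10}$$

From now on $\sigma$ denotes the scale under $H_A$, and $\beta_0$ is the same under all hypotheses. Put
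$$\mathcal D=(x_i,y_i)_{i\le N},\qquad Y=\sigma^{-1}(\hat\varepsilon_{N+i}+d^Tb)_{i\le n}.$$
For a residual procedure, $\{\tau<k^*+n\}$ is a randomized test based on $(\mathcal D,Y)$. Let $\mathcal L_{\sigma_1}$ be the law of $\mathcal D$ when the error scale is $\sigma_1$.

**Lemma 5.** *Assume (B.4)–(B.6). Up to $o(1)$ in total variation, the law of $(\mathcal D,Y)$ is*

*(i) $\mathcal L_\sigma\otimes Q_n^{\delta a}$ under $H_A$;*

*(ii) $\mathcal L_{\sigma_1}\otimes\mathcal N(0,(\sigma_2/\sigma)^2\mathrm{Id})$ if $\beta_i$ is constant and the scale is $\sigma_1$ up to time $N$ and $\sigma_2$ afterwards, where $\sigma_1,\sigma_2\to\sigma$.*

*Proof.* In case (i), $Y_i=e_{N+i}+c^Tz_{N+i}$ with $c=\delta a-b/\sigma$. Define $z'_{N+i}$ by replacing all $\xi_j$ with $j\le N$ by independent copies. By (B.2),
$$\sum_{i\ge1}|z_{N+i}-z'_{N+i}|^2=O_P(1).$$
Condition on everything except $e_{N+1},\dots,e_{N+n}$. Since $c=o_P(1)$, replacing $z$ by $z'$ changes the joint law by $o(1)$.

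After this replacement, the conditional law of $Y$ given $\mathcal D$ is $Q_n^c$. As $b=O_P(n^{-1/2})$, (10) proves (i). For (ii), apply the same argument to $(\sigma/\sigma_2)Y$, using (10) with $\delta=0$. ∎

We also need the asymptotic Neyman–Pearson lemma (van der Vaart, 1998, Chapters 6 and 15). If a log-likelihood ratio converges under the null to $\mathcal N(-V/2,V)$, then tests of asymptotic level $\alpha$ have limiting power at most $\Phi(\sqrt V-z_\alpha)$.

**Proof of Theorem 3.** Take $r=2$. We compare $H_A$ with the null hypothesis of constant variance
$$\sigma_0^2=\sigma^2\Big(1+\frac{n\delta^2}{N+n}\Big).$$
By Lemma 5 we may replace the two laws by
$$R_0=\mathcal L_{\sigma_0}\otimes\mathcal N(0,(\sigma_0/\sigma)^2\mathrm{Id}),\qquad R_2=\mathcal L_\sigma\otimes Q_n^{\delta a}.$$
Put $R_1=\mathcal L_\sigma\otimes P_n$. Under $R_1$, expanding the normal densities gives
$$\log\frac{dR_0}{dR_1}=-\lambda S_n-\frac{\lambda^2w}4+o_P(1),$$
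where
$$S_n=\frac N{2\sqrt n\,(N+n)}\Big(\sum_{i\le n}H_2(X_i)-\frac nN\sum_{i\le N}H_2(e_i)\Big).$$

The variance of $S_n$ tends to $w/2$. Since $Eu_0^2=1$, the statistic $T_n$ contains no term $H_2(X_i)$ and is uncorrelated with $S_n$. The pair is asymptotically normal, by the argument used for $T_n$.

Put $V=w/2+I_2$. Lemma 4 and Le Cam's third lemma show that, under $R_0$,
$$\log\frac{dR_2}{dR_0}=\lambda(T_n+S_n)-\frac{\lambda^2I_2}2+\frac{\lambda^2w}4+o_P(1)\longrightarrow\mathcal N\Big(-\frac{\lambda^2V}2,\lambda^2V\Big).$$
This proves the upper bound.

For sharpness, let $\hat s^2=N^{-1}\sum_{i\le N}\hat\varepsilon_i^2$. Then $\hat s^2/\sigma^2=N^{-1}\sum_{i\le N}e_i^2+O_P(1/m)$. Put $V_D=w/2+I_{2,D}$ and
$$\hat T=\frac{w\sqrt n}2\Big(\frac{\hat c_0}{\hat s^2}-1\Big)+\sqrt n\sum_{h=1}^D\rho_h\frac{\hat c_h}{\hat s^2}.$$
Expansion (7) holds for arbitrary $k^*$, and with $\delta=0$ under $H_0$. So $\hat T$ tends to $\mathcal N(0,V_D)$ under $H_0$ and to $\mathcal N(\lambda V_D,V_D)$ under $H_A$.

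Stop at time $k^*+n-1$ if $\hat T>z_\alpha\sqrt{V_D}$, and never stop otherwise. This rule has level $\alpha$ and limiting power $\Phi(\lambda\sqrt{V_D}-z_\alpha)$. Let $D\to\infty$. ∎

**Proof of Theorem 4.** We compare $H_A$ with the member of $H_0^\sigma$ in which the scale switches from $\sigma$ to $\sigma\sqrt{1+\delta^2}$ at time $m+k^*$. By Lemma 5, the two laws may be replaced by $\mathcal L_\sigma\otimes Q_n^{\delta a}$ and $\mathcal L_\sigma\otimes P_n$. Lemma 4 and the Neyman–Pearson bound give the upper bound.

If $I_r=0$, a purely randomized rule attains it. Otherwise take $W=W_{\ell,D}$ with $I_{r,D}>0$ and $\ell$ large. Stop at time $k^*+n-1$ if
$$\sum_{j\in\mathcal B}(\hat\psi_j-E\psi_1)>z_\alpha v_\psi\sqrt{n/\ell},$$
and never stop otherwise. By (5) and the central limit theorem, this rule has robust level $\alpha$. By Lemma 2 its limiting power is
$$\Phi\Big(\frac{\lambda A}{v_\psi\sqrt\ell}-z_\alpha\Big),$$
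and $A/(v_\psi\sqrt\ell)\to\sqrt{I_{r,D}}$ as $\ell\to\infty$. Letting $D\to\infty$ completes the proof. ∎
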